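\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{parskip,amsmath,amssymb,mathtools,booktabs,geometry}
\newcommand{\Tr}{{\mathsf T}}
\newcommand{\Ex}{\mathsf E}
\newcommand{\Pb}{\mathsf P}
\newcommand{\var}{\mathsf{var}}
\newcommand{\cov}{\mathsf{cov}}
\newcommand{\R}{\mathbb R}
\newcommand{\No}{\mathcal N}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Endogeneity Corrections in Probit Models without a Copula: Identification and Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Copula corrections for probit models avoid instruments by assuming a Gaussian copula between the structural error and the first-stage error. We remove the copula and determine exactly how much identification can be lost. The first stage is linear, both errors are independent of the exogenous regressors, and the first-stage error has finite variance and a continuous positive density on an interval. One included regressor is relevant and continuous. It needs full support unless the structural error has an independent normal component. The largest possible number of observationally equivalent parameter values is then \emph{one} if the first-stage error is not sub-Gaussian, \emph{two} if it is sub-Gaussian but its tails are not both of Gaussian order, and otherwise the order $k\ge3$ of its first nonzero higher cumulant. Knowing the sign of the endogeneity reduces the two to one and leaves $k$ unchanged.

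For estimation we add full support, a known conditional density of the continuous regressor, and moment conditions. A cumulant estimator is then consistent under point identification. It is $\sqrt n$-asymptotically normal if, in addition, the regression of the first-stage error on the structural error is nonlinear. Under uniform moment and parameter bounds, with the $k$-th cumulant bounded away from zero, confidence sets that are valid for all copulas shrink at the optimal rate $n^{-1/(2k)}$.

\medskip\noindent{\bf Keywords:} Instrument-free identification, copula, cumulants, Gaussian projections
\end{abstract}

\section{Introduction}

When no credible instrument is available, applied researchers often turn to the correction of Park and Gupta (2012). It assumes that a normal error and a non-normal endogenous regressor are joined by a Gaussian copula. Haschka (2022) and Yang et al.\ (2022) accommodate correlated exogenous regressors. Breitung et al.\ (2024) give a control function formulation and its asymptotic theory. Hu et al.\ (2025) leave the first stage nonparametric and retain a conditional Gaussian copula.

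We start from Mayer and Wied (2024), who carry this approach to binary outcomes. Their probit specification rests on two distributional assumptions. The first is that the structural error is normal, as in every probit model. The second is that the error consists of a monotone function of the first-stage error and independent noise. Together they amount to the Gaussian copula. The second assumption describes the very confounding that the researcher cannot observe. Economic theory rarely supplies it, and copula corrections can be badly biased when their distributional assumptions fail (Becker et al., 2022; Eckert and Hohberger, 2023). It is therefore important to know what survives without it.

We answer this question for a linear first stage, with errors independent of the exogenous regressors and one continuous included regressor satisfying a support condition. The answer depends only on the law $G$ of the first-stage error, which is observable. We assume that $G$ has finite variance and a continuous positive density on an interval. There are three cases.
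\begin{enumerate}
\item If $G$ is not sub-Gaussian, the parameters are point identified whatever the copula. This covers the gamma, exponential, lognormal and Student laws.
\item If $G$ is sub-Gaussian but its tails are not both of Gaussian order, there are at most two solutions, and the sign of the endogeneity selects one. This covers laws with bounded support.
\item If both tails are of Gaussian order, there are at most $k$ solutions, where $k\ge3$ is the order of the first nonzero higher cumulant of $G$. The sign does not lower this number.
\end{enumerate}
Each bound is attained for \emph{every} $G$ in its class. Moreover, if the Gaussian copula happens to be correct and $G$ is not normal, the parameters remain point identified after the copula is dropped.

Other instrument-free strategies restrict the model elsewhere. Dong (2010) and Escanciano et al.\ (2016) need a nonlinear first stage. Higher moments have been used since Geary (1942) and Reiers{\o}l (1950), more recently by Lewbel (1997) and Lewbel et al.\ (2024), but in combination with independence or moment restrictions that link the unobservables. Kiviet (2023) bounds the correlation between regressor and error. Tian and Zhi (2026) allow an unrestricted control function and exploit a variable that shifts the first-stage distribution. Here the identifying restriction is the marginal law of the structural error.

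The upper bounds have short proofs. The main difficulty is sharpness in the third case. Given an arbitrary $G$ with Gaussian-order tails, we must construct a bivariate distribution with marginal $G$ and $k$ exactly normal projections. Hamedani and Tata (1975) showed that infinitely many normal projections force joint normality while finitely many do not. Our bound $k$ is the classical polynomial argument behind results of this kind, but their counterexamples do not prescribe a marginal. Song (2026) and Hua et al.\ (2026) represent sub-Gaussian variables as sums of three Gaussians, and we use a lemma of Song for the second case. For three or more projections with a prescribed marginal we know of no earlier result. Our construction serves each projection from a different part of the tails of $G$. It then removes the remaining errors by means of the moment conditions and null functions familiar from tomography (Natterer, 1986).

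Section~\ref{sec:model} presents the model, the identification results and an estimator. Section~\ref{sec:asymp} develops asymptotic theory and inference under stronger conditions on the continuous regressor, and discusses other error laws. Section~\ref{sec:ex} classifies common first-stage distributions. All proofs are in the appendix.

\section{Model, Identification, and Estimator}\label{sec:model}

Consider the triangular model of Rivers and Vuong (1988) without excluded instruments,
\begin{equation}\label{eq:model}
Y=1\{\alpha^\Tr Z+\beta D+U\ge0\},\qquad D=\delta^\Tr Z+V.
\end{equation}
Here $Z=(1,S,X^\Tr)^\Tr$, where $S$ is scalar and $X$ may be absent. The parameter of interest is $\theta\coloneqq(\alpha^\Tr,\beta)^\Tr$. Write $\gamma\coloneqq\alpha+\beta\delta=(\gamma_1,\gamma_S,\gamma_X^\Tr)^\Tr$ for the reduced-form coefficients, and $\Phi$ and $\phi$ for the standard normal cdf and density.

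\begin{assumption}\label{ass:err}
$(i)$ $(U,V)$ is independent of $Z$, and $U\sim\Phi$. $(ii)$ $V$ has mean zero, finite variance and cdf $G$. Its law has a density $g$ that is continuous and positive on the interval $\{v:0<G(v)<1\}$.
\end{assumption}

\begin{assumption}\label{ass:supp}
$\Ex[ZZ^\Tr]$ is finite and nonsingular, $\gamma_S\neq0$, and one of the following is maintained.
\begin{itemize}
\item[$(a)$] Given $X$, the support of $S$ is $\R$.
\item[$(b)$] Given $X$, the support of $S$ contains an interval, and $U=U_1+E$ for a nondegenerate normal $E$ independent of $(U_1,V)$.
\end{itemize}
\end{assumption}

The regressor $S$ may enter both equations, so nothing is excluded. The condition $\gamma_S\ne0$ says that $S$ moves $\Pb(Y=1\mid Z)$. Under $(a)$ the copula of $(U,V)$ is unrestricted. Under $(b)$ the regressors may be bounded, and the confounder $U_1$ may depend on $V$ in any way. The probit specification of Mayer and Wied (2024) corresponds to
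\begin{equation}\label{eq:MW}
U=\rho\,m(V)+\sqrt{1-\rho^2}\,E,\qquad m\coloneqq\Phi^{-1}\circ G,\quad|\rho|<1,
\end{equation}
with $E\sim\Phi$ independent of $V$. They do not need a continuous regressor. It is the price we pay for dropping \eqref{eq:MW}.

Fix the law of $Z$ and one of the alternatives $(a)$ and $(b)$. A \emph{structure} consists of $\theta$, $\delta$ and a law of $(U,V)$ satisfying both assumptions. Its \emph{identified set} collects the values $\theta$ of all structures with the same law of $(Y,D,Z)$. Identification of $\theta$ also identifies the average structural function $\Phi(\alpha^\Tr z+\beta d)$.

The sign of $\gamma_S$ is identified by Lemma~\ref{lem:rf} below. Replacing $S$ by $-S$ if necessary, we take it to be positive. Dividing by $\gamma_S$ gives
\begin{equation}\label{eq:rf}
Y=1\{S+\xi^\Tr X+W\ge0\},\qquad W\coloneqq\mu+bV+\sigma U,
\end{equation}
where $(\mu,\xi,b,\sigma)\coloneqq(\gamma_1,\gamma_X,\beta,1)/\gamma_S$. Conversely,
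\begin{equation}\label{eq:back}
\beta=b/\sigma,\qquad\alpha=(\mu,1,\xi^\Tr)^\Tr/\sigma-\beta\delta.
\end{equation}

\begin{lemma}\label{lem:rf}
Under Assumptions \ref{ass:err} and \ref{ass:supp}, the sign of $\gamma_S$, the vectors $\delta$ and $\xi$, and the law of $(W,V)$ are identified. The map $\theta\mapsto b$ is injective from the identified set into
\[
\mathcal B\coloneqq\{b\in\R:\ W-bV\text{ is nondegenerate normal}\}.
\]
It is onto under $(a)$. It is onto under $(b)$ as well, because $W$ then contains a normal summand independent of the remainder of $W$ and of $V$.
\end{lemma}

Our main result is stated in terms of the normal quantile plot $Q\coloneqq G^{-1}\circ\Phi$ and its limiting slopes
\[
\underline\lambda\coloneqq\liminf_{|x|\to\infty}\frac{Q(x)}x,\qquad
\overline\lambda\coloneqq\limsup_{|x|\to\infty}\frac{Q(x)}x .
\]
Thus $\overline\lambda<\infty$ means that $V$ is sub-Gaussian. We say that both tails are of \emph{Gaussian order} if $0<\underline\lambda\le\overline\lambda<\infty$. Let $k(G)$ be the smallest $j\ge3$ for which the $j$-th cumulant of $V$ is nonzero. For sub-Gaussian $G$, we have $k(G)=\infty$ if and only if $G$ is normal.

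Let $N(G)$ be the largest cardinality of the identified set over all structures with first-stage law $G$. Define $N_+(G)$ in the same way, but with $\cov[U,V]\ge0$ imposed on all structures. Define $N_-(G)$ with $\cov[U,V]\le0$.

\begin{proposition}\label{prop:main}
Under Assumptions \ref{ass:err} and \ref{ass:supp}, the following holds for every $G$.
\begin{itemize}
\item[$(i)$] If $\overline\lambda=\infty$, then $N(G)=N_+(G)=N_-(G)=1$.
\item[$(ii)$] If $\overline\lambda<\infty$ and $\underline\lambda=0$, then $N(G)=2$ and $N_+(G)=N_-(G)=1$.
\item[$(iii)$] If $0<\underline\lambda\le\overline\lambda<\infty$, then $N(G)=N_+(G)=N_-(G)=k(G)$.
\end{itemize}
\end{proposition}

With a linear first stage, Mayer and Wied (2024) require that $m=Q^{-1}$ is nonlinear. Proposition~\ref{prop:main} shows what this condition achieves by itself: it is necessary and sufficient for the identified set to be finite whatever the dependence. For point identification whatever the dependence, the nonlinearity has to persist in the tails. Given the sign of the endogeneity, it is necessary and sufficient that $Q(x)/x$ fails to stay bounded away from zero and infinity as $|x|\to\infty$.

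These are worst-case counts. The next result shows that the worst case does not occur at the Gaussian copula.

\begin{proposition}\label{prop:MW}
Suppose Assumptions \ref{ass:err} and \ref{ass:supp} hold, the true structure satisfies \eqref{eq:MW}, and $G$ is not normal. Then the identified set is a singleton, although competing structures need not satisfy \eqref{eq:MW}.
\end{proposition}

Whenever $\theta$ is point identified, so is the law of $(U,V)$, by Lemma~\ref{lem:rf} and \eqref{eq:rf}. The copula is then determined by the data distribution.

\begin{remark}
In the linear model $Y=\alpha^\Tr Z+\beta D+\sigma U$ with unknown $\sigma>0$, the reduced-form residual $W=\beta V+\sigma U$ is observable. Propositions \ref{prop:main} and \ref{prop:MW} therefore hold there with the same proofs. Of Assumption \ref{ass:supp}, only the condition on $\Ex[ZZ^\Tr]$ is needed.
\end{remark}

We now turn to estimation from an IID sample of size $n$, and mark true values by a subscript $0$. Let $\kappa_j(b)$ be the $j$-th cumulant of $W-bV$. It is a polynomial in $b$ whose coefficients are polynomials in the moments of $(W,V)$, and $\kappa_j(b_0)=0$ for $j\ge3$. To recover these moments from binary data we use the weighting of Lewbel (2000). Fix an integer $K\ge3$.

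\begin{assumption}\label{ass:est}
Assumption \ref{ass:supp}$(a)$ holds, and $S$ has a known positive conditional density $f(s\mid X)$. With $R\coloneqq(Y-1\{S\ge0\})/f(S\mid X)$, the variable $J\coloneqq(1+R^2)(1+\|Z\|+|D|)^{2K}$ is integrable.
\end{assumption}

The moment condition holds, for example, if $X$ is bounded, $V$ has all moments, $\Ex|S|^{2K}<\infty$, and $f(s\mid x)\ge c(1+|s|)^{-a}$ for some $a,c>0$. Indeed, $R\neq0$ requires $|S|\le|\xi^\Tr X+W|$. Tail conditions of this kind are usual for such weights (Khan and Tamer, 2010).

Put $Y^{(0)}\coloneqq1$ and $Y^{(j)}\coloneqq j(-S)^{j-1}R$ for $j\ge1$. Integration over $S$ gives $\Ex[Y^{(j)}\mid X,U,V]=(\xi^\Tr X+W)^j$. Hence $\xi$ is the slope in the regression of $R$ on $(1,X)$, and for $j+l\le K$,
\begin{equation}\label{eq:mom}
\Ex[W^jV^l]=\sum_{i=0}^j\binom ji\Ex\big[Y^{(i)}(-\xi^\Tr X)^{j-i}(D-\delta^\Tr Z)^l\big].
\end{equation}
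Estimate $\delta$ and $\xi$ by least squares, and let $\kappa_{j,n}(b)$ be computed from the sample analogues of \eqref{eq:mom}. Let $b_n$ minimise
\[
\sum_{j=3}^K\kappa_{j,n}(b)^2
\]
over a compact interval with $b_0$ in its interior. Set $\mu_n\coloneqq\kappa_{1,n}(b_n)$ and $\sigma_n^2\coloneqq|\kappa_{2,n}(b_n)|$, and obtain $\theta_n$ from \eqref{eq:back}. The estimator uses neither ranks nor smoothing.

\section{Asymptotic Theory and Inference}\label{sec:asymp}

\subsection{Consistency}

Proposition~\ref{prop:main} uses the tails to rule out further solutions. The estimator does not have to measure tail slopes, because finitely many cumulants already separate the true value from all others.

\begin{proposition}\label{prop:cons}
Suppose Assumptions \ref{ass:err} and \ref{ass:supp} hold, $V$ has all moments, and the identified set is a singleton. Then there is a $K_0$, depending on the structure, such that $\|\theta_n-\theta_0\|=o_p(1)$ for every $K\ge K_0$ for which Assumption \ref{ass:est} holds.
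\end{proposition}

\subsection{Limiting distribution}

Let $\mathit{He}_j$ be the monic Hermite polynomials for the weight $\phi$, and define
\[
d_j\coloneqq-j\sigma_0^{j-1}\Ex[V\mathit{He}_{j-1}(U)].
\]

\begin{proposition}\label{prop:normal}
Suppose the conditions of Proposition \ref{prop:cons} are met and $\Ex[V\mid U]$ is not affine in $U$. Then $K_0$ can be chosen so that $\sum_{j=3}^Kd_j^2>0$ and
\[
\sqrt n(b_n-b_0)=-\frac{\sum_{j=3}^Kd_j\sqrt n\,\kappa_{j,n}(b_0)}{\sum_{j=3}^Kd_j^2}+o_p(1).
\]
Moreover, $\sqrt n(\theta_n-\theta_0)$ converges to a centred normal distribution.
\end{proposition}

Under \eqref{eq:MW} we have $\Ex[V\mathit{He}_j(U)]=\rho^j\Ex[V\mathit{He}_j(m(V))]$. The nonlinearity condition then holds exactly when $\rho\ne0$ and $G$ is not normal. In that case, under the conditions above, the parametric rate is retained without the copula assumption.

\subsection{Inference}

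A finite sample cannot reveal which case of Proposition~\ref{prop:main} applies. In addition, all $d_j$ vanish when $U$ and $V$ are independent. We therefore give a confidence set that needs neither point identification nor a nonzero derivative.

Fix the law of $Z$, an integer $k$ with $3\le k\le K$, and a constant $\bar c$. Let $\mathcal P$ consist of the structures satisfying Assumptions \ref{ass:err}--\ref{ass:est} for which $\Ex[J]$, $|b|$, $\sigma$ and $1/\sigma$ are smaller than $\bar c$, and the $k$-th cumulant of $V$ exceeds $1/\bar c$ in absolute value. With $r_n\coloneqq c/\sqrt n$, define
\[
\mathcal C_n\coloneqq\Big\{\frac b\sigma:\ |b|\le\bar c,\ \ \frac1{\bar c}\le\sigma\le\bar c,\ \ |\kappa_{2,n}(b)-\sigma^2|\le r_n,\ \max_{3\le j\le K}|\kappa_{j,n}(b)|\le r_n\Big\}.
\]

\begin{proposition}\label{prop:ci}
Let $\tau\in(0,1)$.
\begin{itemize}
\item[$(i)$] There are constants $c$, $C$ and $n_0$, depending on $\tau$ and $\mathcal P$, such that the following has probability at least $1-\tau$ for every $n\ge n_0$ and every structure in $\mathcal P$. The set $\mathcal C_n$ contains $\beta$ and is covered by $k$ intervals of length $Cn^{-1/(2k)}$.
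\item[$(ii)$] Let $P_0\in\mathcal P$ have $\beta=0$, independent $U$ and $V$, $k(G)=k$, and $\Ex[J^2]<\infty$. There is a $c'>0$ such that, for large $n$, every confidence set for $\beta$ with coverage at least $1-\tau$ on $\mathcal P$ has expected Lebesgue measure at least $c'n^{-1/(2k)}$ under $P_0$.
\end{itemize}
\end{proposition}

If $\mathcal C_n$ is declared empty whenever it cannot be covered as in $(i)$, coverage is retained and the bound on its measure becomes deterministic. The two parts then match. For a skewed first-stage error, the worst-case rate over copulas is thus $n^{-1/6}$, and exogeneity is a least favourable case.

\subsection{Relaxing Assumption \ref{ass:err}}

The upper bounds are not specific to the probit link. The following covers the logit model.

\begin{proposition}\label{prop:logit}
Replace $U\sim\Phi$ by $U\sim H$, where $H$ is known and has a symmetric, positive, log-concave density on $\R$. Maintain the rest of Assumption \ref{ass:err} and Assumption \ref{ass:supp}$(a)$. Put $Q\coloneqq G^{-1}\circ H$, and let $k(G)$ be the first order at which the standardised cumulants of $G$ and $H$ differ. Then the numbers in Proposition \ref{prop:main} are upper bounds for $N(G)$ and $N_\pm(G)$.
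\end{proposition}

We do not claim that the bounds $2$ and $k(G)$ are attained for non-normal $H$.

\section{Examples}\label{sec:ex}

Table~\ref{tab} applies Proposition~\ref{prop:main} to common first-stage laws, each centred at its mean.

\begin{table}[h]\centering\small
\caption{Largest number of observationally equivalent probit parameters}\label{tab}
\begin{tabular}{lcc}\toprule
First-stage law & sign unknown & sign known\\\midrule
Gamma, lognormal, logistic, Student with finite variance & 1 & 1\\
Uniform, beta, half-normal & 2 & 1\\
Skew-normal or finite normal mixture, nonzero skewness & 3 & 3\\
Finite scale mixture of normals, unequal scales & 4 & 4\\
Normal & $\infty$ & $\infty$\\\bottomrule
\end{tabular}
\end{table}

The simulation design of Mayer and Wied (2024) with a linear first stage and gamma errors belongs to the first row. Its parameters would be identified under any other copula as well. In the second row the ambiguity can concern the direction of the effect. Lemma~\ref{lem:two} provides normal variables $A$ and $A+V$ with equal variances. The reduced-form error $W=A+V/2$ is then compatible with both $b=1/2$ and $b=-1/2$.

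\section{Summary and Outlook}

Under Assumptions \ref{ass:err} and \ref{ass:supp}, the marginal law of the probit error and a non-normal first-stage error already confine the parameters to a finite set. Its largest possible size is determined exactly by the tails and cumulants of $G$. For identification, the Gaussian copula can only select among these finitely many values, and it is redundant when $G$ is not sub-Gaussian.

Our estimation results are narrower than the identification results. They require a regressor with full support and known conditional density, and the constant in $\mathcal C_n$ depends on the class $\mathcal P$. We have not studied finite-sample performance. Estimation under Assumption \ref{ass:supp}$(b)$ and sharpness for the logit model remain open.

\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\section{Proofs}

Constants $C$ may change from line to line. We identify absolutely continuous measures with their densities.

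\noindent{\bf Proof of Lemma \ref{lem:rf}.}
Least squares identifies $\delta$, so $V$ is observable. The function $s\mapsto\Pb(Y=1\mid S=s,X=x)$ is monotone in the direction of $\gamma_S$. It is not constant on the support of $S$: under $(a)$ its limits are $0$ and $1$, and under $(b)$ it is strictly monotone. This identifies the sign of $\gamma_S$. Next,
\[
\Pb(Y=1,V\le v\mid S=s,X=x)=\Pb(W+\xi^\Tr x\ge-s,\ V\le v).
\]
The right-hand side is right-continuous in $s$. Under $(b)$ it is real analytic in $s$, being a Gaussian convolution of a bounded function. In both cases it is determined for all $s\in\R$, all rational $v$, and almost every $x$.

Two equivalent structures therefore satisfy $(W+\xi^\Tr x,V)=_d(\tilde W+\tilde\xi^\Tr x,V)$ for almost every $x$. Taking means shows that $(\xi-\tilde\xi)^\Tr X$ is constant. So $\xi=\tilde\xi$ and $(W,V)=_d(\tilde W,V)$.

Given $b$, the numbers $\mu$ and $\sigma^2$ are the mean and variance of $W-bV$. Hence $b$ determines $\theta$ by \eqref{eq:back}. Conversely, for $b\in\mathcal B$, the error $U=(W-bV-\mu)/\sigma$ and \eqref{eq:back} define an equivalent structure. Under $(b)$, this $U$ inherits the independent normal summand of $W$. \hfill$\square$

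The proof of Proposition~\ref{prop:main} uses four further lemmas. Throughout, $G$ satisfies Assumption \ref{ass:err}$(ii)$.

\begin{lemma}\label{lem:tail}
If $A\sim\No(0,\sigma^2)$, $A'\sim\No(0,\sigma'^2)$ and $A'-A=cV$ with $c\neq0$, then $|c|\overline\lambda\le\sigma+\sigma'$ and $|\sigma-\sigma'|\le|c|\underline\lambda$.
\end{lemma}

\noindent{\bf Proof.}
By the union bound, the $(1-2t)$-quantile of a sum is at most the sum of the $(1-t)$-quantiles. Put $x_t\coloneqq\Phi^{-1}(1-t)$, so that $x_{2t}/x_t\to1$ as $t\to0$. Applied to $\pm cV=\pm A'\mp A$, the bound gives $|c||Q(\pm x_{2t})|\le(\sigma+\sigma')x_t$ for small $t$. Applied to $\pm A'=\pm A\pm cV$, it gives $\sigma'x_{2t}\le\sigma x_t+|c||Q(\pm x_t)|$ for both signs. Divide by $x_t$ and let $t\to0$. Then exchange the roles of $A$ and $A'$. \hfill$\square$

\begin{lemma}\label{lem:two}
If $\overline\lambda<\infty$, there is a pair $(A,V)$ with $V\sim G$ such that $A$ and $A+V$ have the same centred normal law.
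\end{lemma}

\noindent{\bf Proof.}
Say that a law $\pi$ \emph{carries} a law $\Gamma$ if there are $A,A'\sim\pi$ with $A'-A\sim\Gamma$. This relation is preserved by mixing, and by convolving $\pi$ with any law. Since $g$ is positive near zero, we can write $G=\epsilon G_0+(1-\epsilon)G_1$ with $0<\epsilon<1$. Here $G_0$ is uniform on a symmetric interval, and $G_1$ is centred and sub-Gaussian with density $g_1$.

Song (2026, Lemma 2.4) shows the following. If $\Psi$ is $\ell$-Lipschitz and $T\sim\Phi$, then $\Psi(T)-\Ex\Psi(T)$ has the law of $\ell(T_1+T_2)/2$ for some, possibly dependent, standard normal $T_1,T_2$. Taking $\Psi$ proportional to $\Phi$, we see that some $\No(0,s^2)$ carries $G_0$.

As in the Skorokhod embedding, $G_1$ is a mixture of the centred laws on $\{-a,c\}$, with mixing density proportional to $(a+c)g_1(-a)g_1(c)$ for $a,c>0$. The uniform law on $[0,a+c)$ carries the centred law on $\{-a,c\}$: send $x$ to $x+c$ if $x<a$, and to $x-a$ otherwise. So $G_1$ is carried by the corresponding mixture $\pi$ of uniform laws, which is sub-Gaussian.

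Let $\phi_t$ be the $\No(0,t^2)$ density and put $t'\coloneqq t/\sqrt{1-\epsilon}$. Then
\[
\sup_x\frac{\phi_t(x-y)}{\phi_{t'}(x)}=\frac1{\sqrt{1-\epsilon}}\exp\Big(\frac{y^2}{2(t'^2-t^2)}\Big).
\]
Integrating against $\pi(dy)$ shows that $(1-\epsilon)\,\pi*\phi_t\le\phi_{t'}$ for large $t$. Hence $\phi_{t'}=(1-\epsilon)\,\pi*\phi_t+\epsilon\pi'$ for some law $\pi'$. After convolution with $\phi_s$, the first component carries $G_1$ and the second carries $G_0$. So $\No(0,t'^2+s^2)$ carries $G$. \hfill$\square$

For distinct $b_1,\dots,b_k$ and a signed measure $\Pi$ on $\R^2$, let $P_j\Pi$ be its image under $(u,v)\mapsto u+b_jv$. We repeatedly use the following fact:
\begin{equation}\label{eq:poly}
b\mapsto\int(u+bv)^i\,d\Pi\ \text{ vanishes identically if at least $i+1$ of the $P_j\Pi$ are zero.}
\end{equation}
It holds because the function is a polynomial of degree at most $i$. The next lemma reproduces given projections by a function supported on a strip.

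\begin{lemma}\label{lem:strip}
Let $k\ge2$ and let $\Pi$ be a signed measure with finite absolute moments of all orders. Suppose the $P_j\Pi$ have densities $e_j$, and that $\bar e(r)\coloneqq\max_j\sup_{|x|\ge r}|e_j(x)|$ is bounded and decays faster than any power. Then there is a function $F$, vanishing for $|v|>1$, such that $P_jF=e_j$ for all $j$ and
\begin{equation}\label{eq:strip}
|F(u,v)|\le C\Big(\bar e(r)+\int_0^\infty(1+t)^{k-2}\,\bar e(r+t)\,dt\Big),\qquad r=(|u|-C)_+ .
\end{equation}
The constant depends only on $b_1,\dots,b_k$. If the moments of orders $0,\dots,k-1$ of all $e_j$ vanish, then $\int F(u,v)\,du=0$.
\end{lemma}

\noindent{\bf Proof.}
Fix a smooth probability density $\chi$ supported in $[-1,1]$. We construct $F=F_1+\dots+F_k$ inductively. Suppose the first $j-1$ projections of $\Pi-F_1-\dots-F_{j-1}$ vanish and the others are bounded by $C\bar e((|x|-C)_+)$. Let $e$ be the $j$-th projection. By \eqref{eq:poly}, its moments of orders up to $j-2$ vanish. Put $E_0\coloneqq e$ and, for $1\le i\le j-1$,
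\[
E_i(x)\coloneqq\int_{-\infty}^x\frac{(x-y)^{i-1}}{(i-1)!}e(y)\,dy=-\int_x^\infty\frac{(x-y)^{i-1}}{(i-1)!}e(y)\,dy .
\]
Define, with weak derivatives,
\[
F_j\coloneqq\prod_{l<j}\frac{\partial_v-b_l\partial_u}{b_j-b_l}\,\big[\chi(v)E_{j-1}(u+b_jv)\big].
\]
Since $P_i[(\partial_v-b_l\partial_u)\Psi]=(b_i-b_l)(P_i\Psi)'$, we obtain
\[
P_iF_j(x)=\prod_{l<j}\frac{b_i-b_l}{b_j-b_l}\int\chi(v)\,e\big(x+(b_j-b_i)v\big)\,dv .
\]
This is zero for $i<j$ and equals $e$ for $i=j$. It is bounded by $C\bar e((|x|-C)_+)$ for all $i$, which completes the induction.

Each $F_j$ is a linear combination of the functions $\chi^{(i)}(v)E_i(u+b_jv)$ with $i\le j-1$. Using the first formula for $E_i$ at negative arguments and the second at positive ones gives \eqref{eq:strip}. Finally, the formula for $P_iF_j$ shows that vanishing moments up to order $k-1$ are preserved at each stage. In that case all $\int E_i$ are zero, which gives the last claim. \hfill$\square$

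\begin{lemma}\label{lem:k}
Let $k\ge3$. Suppose $0<\underline\lambda\le\overline\lambda<\infty$ and the moments of $G$ and $\Phi$ agree up to order $k-1$. Then there are $0<b_1<\dots<b_k$, a number $\sigma>0$, and a pair $(A,V)$ such that $V\sim G$ and
\[
A+b_jV\sim\No(0,\sigma^2+b_j^2),\qquad j=1,\dots,k.
\]
\end{lemma}

\noindent{\bf Proof.}
Here $g$ is positive on $\R$. Choose $0<c_1\le c_2$ with $c_1\le Q(x)/x\le c_2$ for large $|x|$, and set
\[
\varrho\coloneqq8c_2/c_1,\qquad b_j\coloneqq\varrho^j,\qquad\epsilon\coloneqq\phi(b_k+1)/(24k).
\]
We choose, in this order, a large integer $\Lambda\ge2$, a large $M$, a small $\eta$, and a large $\sigma$. Constants $C_\Lambda$ do not depend on $M$, $\eta$ or $\sigma$.

Let $p$ and $p_j$ be the densities of $\No(0,\sigma^2)$ and $\No(0,\sigma^2+b_j^2)$. The measure $\Pi_0\coloneqq p\otimes\phi$ has the required projections $p_j$, but the wrong $v$-marginal. Put $w(x)\coloneqq1/\sigma+|x|/\sigma^2$. If a signed measure $\nu$ has vanishing moments of orders $0,\dots,k-1$, then Taylor's theorem gives, for $\sigma\ge1$,
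\begin{equation}\label{eq:taylor}
|P_j(p\otimes\nu)(x)|\le Cp(x)w(x)^k\int(1+|v|)^{2k}e^{b_k|x||v|/\sigma^2}\,|\nu|(dv).
\end{equation}

\emph{Step 1: measures that serve one projection at a time.}
Split $O\coloneqq\{x:|x|\ge\Lambda\sigma^2\}$ into the blocks $[n\sigma^2,(n+1)\sigma^2)$, for integers $n\ge\Lambda$, and their mirror images. To each $j$ and each positive block attach a law $G_{j,n}$:
\begin{itemize}
\item For $n\le\Lambda+2$, it is uniform on $[b_j(n+1),\,b_j(n+1)+1]$.
\item For $n>\Lambda+2$, it is the law of $Q(T)$ given $T\in[t,t+1]$, where $T\sim\Phi$ and $t=b_j(n+1)/c_1$.
\end{itemize}
For the negative blocks, reflect the two intervals. For large $\Lambda$, any $x$ in a block and any $v$ in the support of the attached law satisfy
\begin{equation}\label{eq:window}
b_j\le v/z\le\varrho b_j/2,\qquad z\coloneqq x/\sigma^2 .
\end{equation}
Moreover, $G_{j,n}\le C_\Lambda e^{Cn^2}G$ as measures, and likewise on the negative blocks.

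For a bounded function $a$ on $O$, define the signed measure $L_j[a]$ as follows. Give $x$ the weight $a(x)p_j(x)\,dx$, draw $v$ from the law attached to the block of $x$, and set $u=x-b_jv$. Then $P_jL_j[a]=ap_j1_O$.

For $l\ne j$, this point projects to $y=x+(b_l-b_j)v=x(1+O(\sigma^{-2}))$. Expanding the normal densities gives, uniformly under \eqref{eq:window},
\[
\log\frac{p_j(x)}{p_l(y)}=z^2\Big[(b_l-b_j)\Big(\frac vz-\frac{b_l+b_j}2\Big)+O(\sigma^{-2})\Big].
\]
By \eqref{eq:window} and $\varrho\ge8$, the product in the bracket is at most $-4$, both for $l>j$ and for $l<j$. So $p_j(x)\le e^{-n^2}p_l(y)$ for large $\sigma$. A block $\mathcal I$ contributes
\[
\int(ap_j1_{\mathcal I})\big(y-(b_l-b_j)v\big)\,G_{j,n}(dv)
\]
to the density $P_lL_j[a](y)$. This is at most $\|a\|_\infty e^{-n^2}p_l(y)$ in absolute value.

For a vector of functions $a=(a_1,\dots,a_k)$ on $O$, define functions on $\R$ by
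\[
(\mathcal Ka)_l\coloneqq\frac1{p_l}\sum_{j\neq l}P_lL_j[a_j].
\]
Fix $\Lambda$ so large that also $2k\sum_{n\ge\Lambda}e^{-n^2}\le\epsilon$. Then $\|\mathcal Ka\|_\infty\le\epsilon\|a\|_\infty$. The operator is \emph{local}: its value at $y$ involves $a(x)$ only for $x/y=1+O(\sigma^{-2})$.

\emph{Step 2: a central measure.}
Let $q$ vanish for $|v|>M$ and equal $\phi$ for $1<|v|\le M$. On $[-1,1]$, let $q$ be $\phi$ plus the polynomial of degree at most $k-1$ that makes the moments of orders $0,\dots,k-1$ of $q$ and $\phi$ agree. Then
\[
\epsilon_M\coloneqq\int|q-\phi|\,e^{v^2/4}\,dv\to0\qquad(M\to\infty).
\]
Take $M>b_k(\Lambda+3)+1$ so large that $\phi/2\le q\le2\phi$ on $[-1,1]$. Define
\[
\psi(x)\coloneqq\max\big\{\epsilon,\min\{1,\Lambda+3-|x|/\sigma^2\}\big\},\qquad I(u,v)\coloneqq p(u)\psi(u)q(v),
\]
and $h_l\coloneqq\psi-P_lI/p_l$. For large $M$ and then large $\sigma$,
\begin{equation}\label{eq:h}
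|h_l|\le\epsilon\ \text{ on }\R,\qquad|h_l|\,p_l\le C_\Lambda\epsilon_M\,p\,w^k\ \text{ for }|x|\le(\Lambda+1)\sigma^2 .
\end{equation}
To see this for $|x|\le(\Lambda+4)\sigma^2$, apply \eqref{eq:taylor} to $\nu=q-\phi$ and note that $p\le2p_l$. On the support of $q$ we have $|\psi(x-b_lv)-\psi(x)|\le b_kM/\sigma^2$, and both values equal one if $|x|\le(\Lambda+1)\sigma^2$. For $|x|>(\Lambda+4)\sigma^2$ we have $\psi(x)=\epsilon$ and $0\le P_lI\le2\epsilon p_l$.

\emph{Step 3: exact projections.}
Solve
\[
a_l+(\mathcal Ka)_l=1-\psi+h_l\quad\text{on }O,\qquad l=1,\dots,k,
\]
by the Neumann series. The right-hand side is bounded by one, so $\|a\|_\infty\le2$ and $a_l\ge1-\psi-3\epsilon$. With $L\coloneqq\sum_jL_j[a_j]$, the errors $e_l\coloneqq p_l-P_l(I+L)$ vanish on $O$. Off $O$ they equal $p_l\,(h_l-(\mathcal Ka)_l)$.

On $O\cap\{|x|\le(\Lambda+1)\sigma^2\}$, the right-hand side of the equation is just $h_l$, which is bounded by $C_\Lambda\epsilon_M$. Choose $i$ with $\epsilon^i\le\epsilon_M$. By locality, for large $\sigma$, the first $i$ terms of the series at points $|x|\le(\Lambda+\frac12)\sigma^2$ involve only these values. The remaining terms sum to at most $2\epsilon^i$. So $|a_l|\le C_\Lambda\epsilon_M$ at such points.

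Locality now gives $|\mathcal Ka|\le C_\Lambda\epsilon_M$ off $O$, and $\mathcal Ka=0$ for $|x|\le\sigma^2$. Since $p_l\le C_\Lambda p$ off $O$, and $w\ge1$ for $|x|\ge\sigma^2$, we conclude that
\[
|e_l|\le C_\Lambda\epsilon_M\,p\,w^k\,1\{|x|<\Lambda\sigma^2\}.
\]
Apply Lemma~\ref{lem:strip} to $\Pi_0-I-L$ and call the result $F$. For $r,t\ge0$,
\[
p(r+t)\le e^{1/2}p(r)e^{-w(r)t},\qquad w(r+t)\le w(r)\big(1+w(r)t\big).
\]
So the bound \eqref{eq:strip} is at most $C_\Lambda\epsilon_Mp(r)(w(r)+w(r)^k)$, and it is zero for $r\ge\Lambda\sigma^2$. Hence
\begin{equation}\label{eq:F}
|F(u,v)|\le C_\Lambda\epsilon_M\,p(u)\,1\{|u|\le(\Lambda+1)\sigma^2,\ |v|\le1\}.
\end{equation}
The signed measure $\Pi_1\coloneqq I+L+F$ has exactly the projections $p_1,\dots,p_k$.

We also need to control $L^-\coloneqq\sum_jL_j[a_j^-]$, where $a_j^-$ is the negative part of $a_j$. We have $a_j^-\le3\epsilon$, and $a_j^-(x)>0$ requires $\psi(x)>1-3\epsilon$. Thus only blocks with $n\le\Lambda+2$ contribute. For large $\sigma$, the corresponding points satisfy
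\[
1<|v|\le M,\qquad|v-b_jz|\le b_k+1,\qquad|u|>\sigma^2,\qquad\psi(u)\ge\tfrac12 .
\]
At these points $p(u)\phi(v)/p_j(x)\to\phi(v-b_jz)$ uniformly as $\sigma\to\infty$. Therefore $p_j(x)\le4I(u,v)/\phi(b_k+1)$. The density of $L_j[a_j^-]$ is at most $3\epsilon p_j(x)$, so the choice of $\epsilon$ gives
\begin{equation}\label{eq:neg}
L^-\le\tfrac12I\,1\{|u|>\sigma^2\}.
\end{equation}

\emph{Step 4: the exact marginal.}
Let $\nu$ be $G$ minus the $v$-marginal of $\Pi_1$. By \eqref{eq:poly} applied to $\Pi_1-\Pi_0$, that marginal has the moments of $\Phi$ up to order $k-1$. So does $G$. Hence the moments of $\nu$ of orders $0,\dots,k-1$ vanish.

The $v$-marginal of $L$ is bounded in absolute value by $C_\Lambda\sum_{n\ge\Lambda}e^{Cn^2-n^2\sigma^2/4}g$, which is at most $g/4$ for large $\sigma$. By \eqref{eq:F}, that of $F$ is bounded by $g/4$ for large $M$. That of $I$ lies between $0$ and $q$. Thus
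\[
\nu\ge g/2-q,\qquad|\nu|\le Cg,
\]
with $C$ independent of $\sigma$.

Choose $\eta\in(0,\frac12)$ with $\eta q\le g/4$. Let $\omega$ and $\tilde\omega$ be the centred normal densities with standard deviations $(1-\eta)\sigma$ and $(1-\eta/2)\sigma$. Since $G$ is sub-Gaussian, \eqref{eq:taylor} with $\omega$ in place of $p$ gives, for large $\sigma$,
\[
|P_j(\omega\otimes\nu)(x)|\le C\sigma^{-k}(1+|x|/\sigma)^ke^{Cx^2/\sigma^4}\omega(x)\le C\sigma^{-k}\tilde\omega(x).
\]
These projections have vanishing moments up to order $k-1$. Lemma~\ref{lem:strip} therefore yields a function $F'$ with the same projections, with zero $v$-marginal, and with
\begin{equation}\label{eq:F2}
|F'(u,v)|\le C\sigma^{-1}\tilde\omega\big((|u|-C)_+\big)1\{|v|\le1\}\le C\sigma^{-1}p(u)1\{|v|\le1\}.
\end{equation}
Again $C$ does not depend on $\sigma$. The signed measure
\[
\Pi\coloneqq I+L+\omega\otimes\nu+F-F'
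\]
has projections $p_1,\dots,p_k$ and $v$-marginal $G$.

\emph{Step 5: positivity.}
For $|u|\le\sigma^2$ we have $\psi=1$ and $L^-=0$. Since $0\le\omega/p\le1/(1-\eta)$,
\[
I+L+\omega\otimes\nu\ge p\Big[q+\frac\omega p\Big(\frac g2-q\Big)\Big]\ge p\min\{q,g/4\}.
\]
For $|u|>\sigma^2$ and large $\sigma$ we have $\omega\le\epsilon p/4$. Then \eqref{eq:neg} gives
\[
I+L+\omega\otimes\nu\ge I/2-\omega q\ge I/4 .
\]
Thus $I+L+\omega\otimes\nu$ is nonnegative. On the strip $|v|\le1$ it is at least $c_0\,p\psi$, where $c_0\coloneqq\min_{|v|\le1}\min\{\phi/8,g/4\}$ does not depend on $M$.

Both $F$ and $F'$ vanish off this strip. By \eqref{eq:F}, $|F|\le c_0p\psi/2$ for large $M$. By \eqref{eq:F2} and $\psi\ge\epsilon$, $|F'|\le c_0p\psi/2$ for large $\sigma$. Hence $\Pi$ is a probability measure, and we take $(A,V)\sim\Pi$. \hfill$\square$

\noindent{\bf Proof of Proposition \ref{prop:main}.}
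\emph{Upper bounds.} By Lemma~\ref{lem:rf} it suffices to count $\mathcal B$. If $b\ne b'$ lie in $\mathcal B$, then Lemma~\ref{lem:tail} applies to the centred versions of $W-bV$ and $W-b'V$.

In case $(i)$ this is impossible, so $\mathcal B$ is a singleton.

In case $(ii)$ the lemma forces equal variances. The function $b\mapsto\var[W-bV]$ is a strictly convex quadratic with minimum at $b^*=\cov[W,V]/\var[V]$. So $\mathcal B$ has at most two elements, and two elements lie strictly on opposite sides of $b^*$. Since $\cov[W-bV,V]=(b^*-b)\var[V]$, either sign restriction leaves at most one.

In case $(iii)$ with $k=k(G)<\infty$, all elements of $\mathcal B$ are roots of $\kappa_k$. This polynomial has degree $k$, because its leading coefficient is $(-1)^k$ times the $k$-th cumulant of $V$.

\emph{Lower bounds.} Independent $U$ and $V$ show that all counts are at least one. For the rest, it suffices to exhibit laws of $(W,V)$ with the required number of points in $\mathcal B$. Adding an independent normal variable to $W$ retains these points and the covariances, and ensures the error condition in Assumption \ref{ass:supp}$(b)$.

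In case $(ii)$, take $W=A$ from Lemma~\ref{lem:two}. Then $\{0,-1\}\subset\mathcal B$.

In case $(iii)$ with $k(G)<\infty$, rescale $V$ to unit variance and apply Lemma~\ref{lem:k} with $k=k(G)$. The variances stated there imply $\cov[A,V]=0$. The choice $W=A$ gives the $k$ solutions $-b_j$, all with positive covariance between error and $V$. The choice $W=-A$ gives the solutions $b_j$, all with negative covariance.

If $G$ is normal, take $W$ normal and independent of $V$. Then $\mathcal B=\R$, and each sign restriction leaves a half-line. \hfill$\square$

\noindent{\bf Proof of Proposition \ref{prop:MW}.}
A second element of $\mathcal B$ would make $h(V)+\sqrt{1-\rho^2}\,E$ normal, where $h(v)\coloneqq\rho m(v)+cv$ and $c\ne0$. By Cram\'er's (1936) theorem, independent summands of a normal variable are normal or constant. So $h(V)$ is normal or constant.

Suppose it is nondegenerate normal. The function $h$ is continuously differentiable on $\{0<G<1\}$. If $h'(v_0)=0$, then $g(v_0)>0$ implies $\Pb(|h(V)-h(v_0)|\le t)/t\to\infty$ as $t\to0$. This contradicts the boundedness of a normal density. So $h$ is strictly monotone, and matching quantiles shows that $h(V)$ is affine in $m(V)$.

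The same conclusion is trivial if $h(V)$ is constant. In both cases $cV$ is affine in $m(V)\sim\Phi$. Then $G$ is normal, a contradiction. \hfill$\square$

\noindent{\bf Proof of Proposition \ref{prop:cons}.}
The normal law is determined by its moments. So the common real roots of all $\kappa_j$, $j\ge3$, are the $b$ for which $W-bV$ is normal or constant. If $W-bV$ were constant, $V$ would be a multiple of $U$ and $\mathcal B$ would be infinite. Thus $b_0$ is the only common root.

In particular, some $\kappa_j$ with $j\ge3$ is a nonzero polynomial. Finitely many further cumulants exclude its other roots. So $b_0$ is the only zero of $\sum_{j=3}^K\kappa_j^2$ for all $K\ge K_0$, say.

The least squares estimators and the coefficients of the $\kappa_{j,n}$ are functions of finitely many sample means, and these functions are smooth near the population means. The summands are monomials of degree at most $K$ in $(Z,D)$, possibly multiplied by $R$. By Assumption~\ref{ass:est} they have finite variances. All these estimators are therefore jointly $\sqrt n$-asymptotically normal around their true values. The objective function converges uniformly on the compact interval, so $b_n\to_pb_0$. Continuity of \eqref{eq:back} gives the claim. \hfill$\square$

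\noindent{\bf Proof of Proposition \ref{prop:normal}.}
By multilinearity, $\kappa_j'(b_0)$ is $-j\sigma_0^{j-1}$ times the joint cumulant of $V$ and $j-1$ copies of $U$. These joint cumulants are generated by
\[
-\mathrm i\,\partial_s\log\Ex[e^{\mathrm itU+\mathrm isV}]\Big|_{s=0}=\Ex[Ve^{\mathrm itU+t^2/2}]=\sum_{l\ge0}\frac{(\mathrm it)^l}{l!}\Ex[V\mathit{He}_l(U)].
\]
So $\kappa_j'(b_0)=d_j$. The Hermite polynomials are complete in $L^2(\Phi)$. Hence all $d_j$ with $j\ge3$ vanish only if $\Ex[V\mid U]$ is affine. Enlarge $K_0$ to include a nonzero $d_j$.

With probability tending to one, $\sum_j\kappa_{j,n}'(b_n)\kappa_{j,n}(b_n)=0$. Substituting $\kappa_{j,n}'(b_n)=d_j+o_p(1)$ and $\kappa_{j,n}(b_n)=\kappa_{j,n}(b_0)+(d_j+o_p(1))(b_n-b_0)$ gives the expansion. Joint asymptotic normality from the previous proof and the delta method give the last claim. \hfill$\square$

\noindent{\bf Proof of Proposition \ref{prop:ci}.}
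$(i)$ On $\mathcal P$, the summands in the proof of Proposition~\ref{prop:cons} have uniformly bounded second moments, and $\Ex[ZZ^\Tr]$ is fixed. By Chebyshev's inequality, for large $n$ and with probability at least $1-\tau$, all coefficients of $\kappa_{j,n}-\kappa_j$, $j\le K$, are bounded by $C/\sqrt n$. On this event $\beta\in\mathcal C_n$ if $c$ is large enough.

On the same event, the leading coefficient of $\kappa_{k,n}$ exceeds $1/(2\bar c)$ in absolute value. By factorisation, $|\kappa_{k,n}(b)|\le r_n$ then places $b$ within $(2\bar cr_n)^{1/k}$ of the real part of one of the $k$ roots. On each of these intervals, the admissible values of $\sigma^2$, and hence of $b/\sigma$, vary by at most $Cn^{-1/(2k)}$.

$(ii)$ Let $s^2=\var[V]$ under $P_0$. Let $q_t$ be the density of $U-tV$ under $P_0$, and let $p_t$ be the $\No(0,1+t^2s^2)$ density. Define $P_t$ by reweighting the law of $(U,V)$ with $\ell_t\coloneqq(p_t/q_t)(U-tV)$. The observables remain the same functions of $(Z,U,V)$. Under $P_t$ the variable $U-tV$ is normal, and
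\[
W=\mu+\sigma tV+\sigma(U-tV).
\]
After recentring $V$ and adjusting the intercepts, this is the model with $\beta_t=t/\sqrt{1+t^2s^2}$.

Jensen's inequality gives $q_t(x)=\Ex\phi(x+tV)\ge\phi(x)e^{-t^2s^2/2}$. Consequently the new density of $V$, which is $g(v)\int\phi(x+tv)(p_t/q_t)(x)\,dx$, is continuous and positive on the same interval as $g$. The same bound gives $\int p_t^2/q_t\to1$, so $\ell_t\to1$ in $L^2(P_0)$. By the Cauchy--Schwarz inequality, $\Ex[J]$ and the first $k$ moments of $V$ are continuous at $t=0$. Thus $P_t\in\mathcal P$ for small $|t|$.

Write $p_t(x)-q_t(x)=\int\phi(x+tv)\,\nu(dv)$, where $\nu=\No(0,s^2)-G$ has vanishing moments up to order $k-1$. Subtract the Taylor polynomial of degree $k-1$ in $tv$ from the integrand, and split the integral into $|tv|\le1$ and $|tv|>1$. This gives $p_t-q_t=\Delta_1+\Delta_2$ with
\[
|\Delta_1(x)|\le C|t|^k(1+|x|)^ke^{|x|}\phi(x),\qquad\int|\Delta_2|\le C\int_{|tv|>1}|tv|^{k-1}|\nu|(dv)\le Ct^{2k}.
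\]
Therefore
\[
\int(\sqrt{p_t}-\sqrt{q_t})^2\le\int\min\Big\{\frac{(p_t-q_t)^2}{q_t},|p_t-q_t|\Big\}\le4\int\frac{\Delta_1^2}{q_t}+2\int|\Delta_2|\le Ct^{2k}.
\]
The total variation distance between the two sample distributions is thus at most $C\sqrt n|t|^k$. For $|t|\le c''n^{-1/(2k)}$ with $c''$ small, any valid confidence set contains $\beta_t$ with $P_0$-probability at least $(1-\tau)/2$. Integrating over $\beta_t$ proves the claim. \hfill$\square$

\noindent{\bf Proof of Proposition \ref{prop:logit}.}
Under Assumption \ref{ass:supp}$(a)$, Lemma~\ref{lem:rf} holds with the location-scale family of $H$ in place of the normal family. Lemma~\ref{lem:tail} uses only symmetry and $x_{2t}/x_t\to1$. The latter holds for $x_t=H^{-1}(1-t)$: a log-concave density has a nondecreasing hazard rate, so $x_t-x_{2t}$ stays bounded while $x_t\to\infty$. This gives the bounds in cases $(i)$ and $(ii)$.

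In case $(iii)$, let $k=k(G)<\infty$ and let $c_k$ be the $k$-th standardised cumulant of $H$, which is zero for odd $k$. Every solution is a root of the polynomial $\kappa_k(b)-c_k\kappa_2(b)^{k/2}$. By the definition of $k(G)$, its degree is exactly $k$. \hfill$\square$

\section*{References}
\small

Becker, J.-M., Proksch, D., and Ringle, C. M. (2022). Revisiting Gaussian copulas to handle endogenous regressors. \emph{Journal of the Academy of Marketing Science} 50, 46--66.

Breitung, J., Mayer, A., and Wied, D. (2024). Asymptotic properties of endogeneity corrections using nonlinear transformations. \emph{The Econometrics Journal} 27; arXiv:2207.09246.

Cram\'er, H. (1936). \"Uber eine Eigenschaft der normalen Verteilungsfunktion. \emph{Mathematische Zeitschrift} 41, 405--414.

Dong, Y. (2010). Endogenous regressor binary choice models without instruments, with an application to migration. \emph{Economics Letters} 107, 33--35.

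Eckert, C., and Hohberger, J. (2023). Addressing endogeneity without instrumental variables: An evaluation of the Gaussian copula approach for management research. \emph{Journal of Management} 49, 1460--1495.

Escanciano, J. C., Jacho-Ch\'avez, D., and Lewbel, A. (2016). Identification and estimation of semiparametric two-step models. \emph{Quantitative Economics} 7, 561--589.

Geary, R. C. (1942). Inherent relations between random variables. \emph{Proceedings of the Royal Irish Academy A} 47, 63--76.

Hamedani, G. G., and Tata, M. N. (1975). On the determination of the bivariate normal distribution from distributions of linear combinations of the variables. \emph{American Mathematical Monthly} 82, 913--915.

Haschka, R. E. (2022). Handling endogenous regressors using copulas: A generalization to linear panel models with fixed effects and correlated regressors. \emph{Journal of Marketing Research} 59, 860--881.

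Hu, X., Qian, Y., and Xie, H. (2025). Correcting endogeneity via nonparametric copula control functions. NBER Working Paper 33607.

Hua, D., Song, A., and Tudose, S. (2026). On Talagrand's convexity conjecture. arXiv:2605.10908.

Khan, S., and Tamer, E. (2010). Irregular identification, support conditions, and inverse weight estimation. \emph{Econometrica} 78, 2021--2042.

Kiviet, J. F. (2023). Instrument-free inference under confined regressor endogeneity and mild regularity. \emph{Econometrics and Statistics} 25, 1--22.

Lewbel, A. (1997). Constructing instruments for regressions with measurement error when no additional data are available, with an application to patents and R\&D. \emph{Econometrica} 65, 1201--1213.

Lewbel, A. (2000). Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. \emph{Journal of Econometrics} 97, 145--177.

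Lewbel, A., Schennach, S. M., and Zhang, L. (2024). Identification of a triangular two equation system without instruments. \emph{Journal of Business \& Economic Statistics} 42, 14--25.

Mayer, A., and Wied, D. (2024). Endogeneity corrections in binary outcome models with nonlinear transformations: Identification and inference. arXiv preprint.

Natterer, F. (1986). \emph{The Mathematics of Computerized Tomography}. Wiley.

Park, S., and Gupta, S. (2012). Handling endogenous regressors by joint estimation using copulas. \emph{Marketing Science} 31, 567--586.

Reiers{\o}l, O. (1950). Identifiability of a linear relation between variables which are subject to error. \emph{Econometrica} 18, 375--389.

Rivers, D., and Vuong, Q. H. (1988). Limited information estimators and exogeneity tests for simultaneous probit models. \emph{Journal of Econometrics} 39, 347--366.

Song, A. (2026). Sum of Gaussian vectors and large sets. arXiv:2602.22342.

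Tian, X., and Zhi, N. (2026). Identification via distributional shifts without exclusion restrictions. arXiv:2609.13026.

Yang, F., Qian, Y., and Xie, H. (2022). Addressing endogeneity using a two-stage copula generated regressor approach. NBER Working Paper 29708.

\end{document}
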